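# Horizon-Free Mistake Bounds for Multiclass Classification using Diluted Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under diluted bandit feedback, a learner predicts $m$ of the $k$ labels and is told only whether the true label is among them. Batra and Manwani (2021) bound the expected number of mistakes by $R_T+\mathcal O(T^{1-1/(m+2)})$, where $R_T$ is the cumulative average hinge loss of a linear classifier of complexity $D$. We remove the dependence of the excess term on $T$. For all $2\le m<k$, a Perceptron-type algorithm makes at most $R_T+10k^3D/(k+m^2)$ mistakes in expectation on arbitrary data. With another step size, it makes at most $40k^2D/m$ on linearly separable data. Lower bounds show that the first guarantee is minimax optimal up to constants when $m$ is bounded, and when $m$ is a small fixed fraction of $k$. The condition $m\ge2$ is essential: if local pseudorandom generators exist, no polynomial-time learner for $m=1$ improves the exponent in Banditron's $\sqrt T$ bound on separable data.

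## 1 Introduction

An online multiclass learner that sees every true label can use the Perceptron, whose mistake bound on separable data does not grow with the number of rounds $T$ (Crammer and Singer, 2003). Moran et al. (2023) extend this to predicting lists. On non-separable data, randomized prediction keeps the mistakes within a constant of the best surrogate loss (van der Hoeven, 2020; Sakaue et al., 2024).

With bandit feedback, the learner only finds out whether its one predicted label was right. Banditron (Kakade et al., 2008) makes $\mathcal O(\sqrt T)$ mistakes on separable data, and later algorithms attain surrogate regret of order $\sqrt T$ in general (Beygelzimer et al., 2017; van der Hoeven, 2020; Shibukawa et al., 2025). The known horizon-free bounds for separable data need an inefficient algorithm (Daniely and Helbertal, 2013), a stronger margin condition, or a superpolynomial number of mistakes (Beygelzimer et al., 2019). Mousavi-Hosseini and Erdogdu (2026) efficiently obtain $\tilde{\mathcal O}(kD)$ mistakes by using a separately answered exploration query in addition to the prediction.

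Batra and Manwani (2021) introduced diluted bandit feedback, where one bit answers for a whole set of $m$ labels. Their algorithm MC-DBF has excess mistakes $\mathcal O(T^{1-1/(m+2)})$, and we know of no later improvement. Related work treats different models. Erez and Koren (2025) obtain $\sqrt T$ regret for finite classes when each listed label is answered separately. Su et al. (2026) and Hutton et al. (2026) study subset queries on i.i.d. examples.

Our starting point is that a set has room for exploration. Suppose the learner keeps its most trusted labels and fills the spare slots at random. If a trusted label is correct, the exploration costs nothing. If the set misses, the true label lies in a random subset of the other labels, and this gives an unbiased estimate of it. The learner can therefore update on its mistakes, without paying for exploration in every round.

The contributions are as follows.

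- We give an algorithm, MC-SSE, with at most $R_T+10k^3D/(k+m^2)$ expected mistakes. It needs no knowledge of $T$, $D$ or $R_T$, and takes time $\mathcal O(kd+k\log k)$ per round in dimension $d$ (Theorem 6).
- For $k\ge640m$ and $D\ge m+32$, we show that no learner, efficient or not, improves the excess term by more than a factor $\mathcal O(\min\{m^2,k/m\})$ (Theorem 10).
- For $m=1$, we rule out efficient $T^{1/2-\epsilon}$ mistake bounds on separable data, under the assumption of Daniely and Vardi (2021) (Theorem 12). Kakade et al. (2008) and Beygelzimer et al. (2019) asked whether efficient learners can match inefficient ones. In their protocol, with one query per round, the answer is conditionally no.

## 2 Problem Setting

Let $2\le m<k$, except in Section 5.2. In round $t$, the environment chooses $\mathbf x^t\in\mathbb R^d$ with $\|\mathbf x^t\|\le1$ and a label $y^t\in[k]$. Its choice may depend on earlier rounds. The learner sees $\mathbf x^t$, predicts a set $\tilde Y^t$ of $m$ labels, and observes $\mathbb I\{y^t\in\tilde Y^t\}$. We call feedback 1 a *hit* and feedback 0 a *miss*.

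For $W\in\mathbb R^{k\times d}$, let $\hat Y(\mathbf x,W)$ consist of the $m$ labels with the largest scores in $W\mathbf x$, with ties broken in a fixed order. For a learner with weights $W^t$, we count the mistakes of both the predicted and the greedy sets:
$$\tilde M=\sum_{t=1}^T\mathbb I\{y^t\notin\tilde Y^t\},\qquad \hat M=\sum_{t=1}^T\mathbb I\{y^t\notin\hat Y(\mathbf x^t,W^t)\}.$$

We use the benchmark of Batra and Manwani. Let $\mu(u)$ be the mean of the $m$ largest entries of $u\in\mathbb R^k$. For a fixed matrix $W^*$, put
$$L_{avg}(W,(\mathbf x,y))=[1-(W\mathbf x)_y+\mu(W\mathbf x)]_+,$$
$$R_T=\sum_{t=1}^TL_{avg}(W^*,(\mathbf x^t,y^t)),\qquad D=2\|W^*\|_F^2.$$
If the sequence is fixed in advance, $R_T$ is not random. We write $e_i$ for a standard basis vector and $\mathbf 1_A$ for the indicator vector of a set $A$.

## 3 Proposed Approach

Fix a round and drop the index $t$. Let $s=W\mathbf x$, $\hat Y=\hat Y(\mathbf x,W)$ and $q=\mathbf 1_{\hat Y}/m$. With full information, one would update in the direction $(e_y-q)\mathbf x^\top$. We first explain how to estimate $e_y$. All proofs are in the supplementary material.

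### 3.1 Estimating the Label from Spare Slots

**Definition 1 (Probe).** For $r\in[m]$, the *pool* $P_r$ consists of all labels except the $m-r$ highest-scoring ones. An *$r$-probe* predicts those $m-r$ labels together with a uniformly random $r$-subset $J$ of $P_r$.

A miss shows that $y\in P_r\setminus J$. If $r=m$, a hit shows that $y\in J$. The next lemma covers both observations.

**Lemma 2.** *Let $P\subseteq[k]$ contain $y$. Let $C$ be uniform among the subsets of $P$ that contain $y$ and have a given size $c<|P|$. Put $C'=P\setminus C$ and*
$$v=\mathbf 1_C-\frac{c-1}{|C'|}\mathbf 1_{C'}.\tag{1}$$
*Then $\mathbb E[v]=e_y$ and $\|v-q\|^2\le c+c^2/\min\{|C'|,m\}$.*

Estimator (1) is known from learning with complementary labels (Ishida et al., 2019; Feng et al., 2020), and MC-DBF uses a similar correction after a hit. We apply it within a pool that changes with the scores, mainly after a miss.

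### 3.2 MC-SSE: Multiclass Classification with Spare-Slot Exploration

More spare slots give a smaller variance, but they displace labels that may be correct. We choose their number from the scores. Define
$$b_i=\mu(s)-s_i,\qquad \theta_r=\min_{i\in P_r}b_i,\qquad f=|\{i:b_i<-1/4\}|.$$
We call the $f$ labels with $b_i<-1/4$ *leaders*. They are the $f$ highest-scoring labels, and $f\le m-1$. The parameters of the round come from the first applicable row of the following table.

| Case | Condition | Slots $r$ | Probe probability $p$ | Weight $\alpha$ | Update after |
|---|---|---|---|---|---|
| A | $\theta_r\ge\frac14\sqrt{m/r}$ for some $r\in[m]$ | least such $r$ | $1$ | $2/(2+\theta_r)$ | miss |
| B | $f\ge1$ or $m>k/2$ | $m-f$ | $1/2$ | $1$ | miss |
| C | otherwise | $m$ | $1/2$ | $1$ | hit |

**Algorithm 1 (MC-SSE).** Given a step size $\eta>0$, set $W^1=0$. For $t=1,2,\dots$:

1. Receive $\mathbf x^t$, compute $s=W^t\mathbf x^t$, and read $r,p,\alpha$ from the table.
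2. Predict an $r$-probe with probability $p$. Otherwise predict $\hat Y$.
3. If a probe was used and the feedback matches the last column, let $C=P_r\setminus J$ after a miss and $C=J$ after a hit. Form $v$ by (1) with $P=P_r$, and set
$$g=\frac{\alpha|P_r|}{p|C|}(v-q).$$
In all other cases set $g=0$.
4. Set $W^{t+1}=W^t+\eta\, g\,(\mathbf x^t)^\top$.

Below, $\mathbb E_t$ and $\mathbb P_t$ condition on the past and on $(\mathbf x^t,y^t)$.

**Lemma 3.** *If $y\notin P_r$, then $y\in\tilde Y\cap\hat Y$ and $g=0$. If $y\in P_r$, then $\mathbb E_t[g]=\alpha(e_y-q)$, and $\mathbb E_t\|g\|^2$ is at most $\alpha^2k^2/r$ in Case A, $2k^2/r$ in Case B, and $4k$ in Case C.*

## 4 Mistake Bound Analysis of MC-SSE

Outside Case A, a constant fraction of the slots is spare.

**Lemma 4.** *In Cases B and C, $r=m-f>m/6$, and every $y\notin\hat Y$ has $b_y\ge f/(4r)$.*

Define the progress in a round by $G=0$ if $y\notin P_r$, and otherwise by
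$$G=\alpha(1+b_y)-\frac\eta2\,\mathbb E_t\|g\|^2.$$
The next lemma charges the variance to the difference between the surrogate loss and the probability of a miss. This accounting follows the surrogate gap idea of van der Hoeven (2020).

**Lemma 5.** *Let $\eta\le m/(32k^2)$ and $\epsilon=6\eta k^2/m$. Then*
$$G\ge(1-\epsilon)\max\big\{\mathbb P_t(y\notin\tilde Y),\ \mathbb I\{y\notin\hat Y\}\big\}.$$
*If also $\eta\le(k+m^2)/(4k^3)$, then $G\ge\mathbb P_t(y\notin\tilde Y)$.*

**Theorem 6.** *Let $2\le m<k$. For every $T$, every environment and every fixed $W^*$, MC-SSE satisfies the following.*

*(a) With $\eta=(k+m^2)/(40k^3)$,*
$$\mathbb E[\tilde M]\le\mathbb E[R_T]+\frac{10k^3}{k+m^2}\,D.$$

*(b) With $\eta=\epsilon m/(6k^2)$, where $0<\epsilon\le3/16$,*
$$\max\{\mathbb E[\tilde M],\mathbb E[\hat M]\}\le\frac1{1-\epsilon}\left(\mathbb E[R_T]+\frac{3k^2D}{2\epsilon m}\right).$$

For comparison, the bound for MC-DBF with exploration rate $\gamma$ contains a term $\gamma T$ and a term of order $\sqrt{DT/\gamma^m}$. Neither appears here. Our bounds also improve as $m$ grows.

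**Definition 7 (Linear separability).** A matrix $W^*$ *separates* the examples if $(W^*\mathbf x^t)_{y^t}\ge(W^*\mathbf x^t)_i+1$ for all $t$ and all $i\ne y^t$.

**Corollary 8.** *If $W^*$ separates the examples and $\eta=m/(32k^2)$, then $\mathbb E[\tilde M]$ and $\mathbb E[\hat M]$ are at most $40k^2D/m$.*

**Corollary 9.** *Suppose $\mathbb E[R_T]\le R$, where $R,D>0$. Put $V=k^2D/m$ and take $\epsilon=\min\{3/16,\sqrt{V/R}\}$ in Theorem 6(b). Then $\mathbb E[\tilde M]$ and $\mathbb E[\hat M]$ are at most $R+4\sqrt{VR}+11V$.*

## 5 Lower Bounds

In this section, $D$ is an upper bound on $2\|W^*\|_F^2$ that the learner may know.

### 5.1 Dependence on $k$, $m$ and $D$

**Theorem 10.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$, $k\ge640m$ and $D\ge m+32$. There are $d$ and $T$ such that, for every learner, some environment and some fixed $W^*$ with $2\|W^*\|_F^2\le D$ give*
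$$\mathbb E[\tilde M-R_T]\ge c_0D\max\left\{\frac{k^2}{m^2},\ \frac{mk^2}{k+m^2}\right\}.$$

The environments in the proof react to earlier rounds, as Theorem 6 allows. In this range of parameters, the minimax excess over all horizons is therefore $\Theta(k^2D)$ for bounded $m$, and $\Theta(kD)$ for bounded $k/m$.

### 5.2 The Case $m=1$

We use the following assumption of Daniely and Vardi (2021). A *hyperedge* is an ordered tuple $E=(i_1,\dots,i_\kappa)$ of distinct elements of $[n]$. For $z\in\{0,1\}^n$, write $z_E=(z_{i_1},\dots,z_{i_\kappa})$.

**Assumption 11 (Local pseudorandom generators).** For every constant $\sigma>1$ there are a constant $\kappa$ and a predicate $Q:\{0,1\}^\kappa\to\{0,1\}$ with the following property. Given $n^\sigma$ independent uniform hyperedges, each with one bit, no probabilistic polynomial-time algorithm distinguishes these two cases with advantage above $1/3$ for all large $n$:

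- *Pseudorandom:* the bit of each $E$ is $Q(z_E)$, for one uniform secret $z\in\{0,1\}^n$.
- *Random:* the bits are independent and uniform.

**Theorem 12.** *Let $m=1$ and suppose Assumption 11 holds. Fix $c,\epsilon>0$ and any function $F$. No learner running in time polynomial in $k,d,D,T$ guarantees*
$$\mathbb E[\tilde M]\le F(k)\,(dD)^c\,T^{1/2-\epsilon}$$
*on all sequences that are fixed in advance and separated by some $W^*$ with $2\|W^*\|_F^2\le D$.*

Banditron's exponent $1/2$ is thus conditionally optimal among efficient learners whose bounds are polynomial in $d$ and $D$. By Corollary 8, a second predicted label lowers the exponent to zero, although the feedback is still one bit.

## 6 Conclusion

Exploring in spare slots and updating after misses gives mistake bounds for diluted bandit feedback whose excess term is independent of the horizon. Under Assumption 11, efficient single-label prediction has no comparable guarantee. Our upper and lower bounds match for bounded $m$ and for $m$ a small fixed fraction of $k$. Between these regimes, a gap of order $\min\{m^2,k/m\}$ remains. We have also not determined the best dependence on $k$ for separable data, and we have not evaluated MC-SSE experimentally.

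# Supplementary Material

## A Proof of Lemma 2

We have $v_y=1$, and $v$ vanishes outside $P$. A label $i\in P\setminus\{y\}$ lies in $C$ with probability $(c-1)/(|P|-1)$ and in $C'$ with probability $|C'|/(|P|-1)$. Hence $\mathbb E[v_i]=0$.

The negative entries of $v$ sum to $-(c-1)$, and $0\le q_i\le1/m$. So $\langle v,q\rangle\ge-(c-1)/m$. Since $\|q\|^2=1/m$,
$$\|v-q\|^2\le c+\frac{(c-1)^2}{|C'|}+\frac{2c-1}{m}\le c+\frac{c^2}{\min\{|C'|,m\}}.\qquad\blacksquare$$

## B Proof of Lemma 3

Suppose $y\notin P_r$. Then $r<m$, so we are in Case A or B. Both $\hat Y$ and every $r$-probe contain $y$. There is no miss, and hence no update.

Suppose $y\in P_r$, and put $n=|P_r|=k-m+r\le k$. An update occurs with probability $pc/n$, where $c=k-m$ in Cases A and B, and $c=m$ in Case C. Given an update, $C$ is uniform among the $c$-subsets of $P_r$ containing $y$. Lemma 2 gives $\mathbb E_t[g]=\alpha(e_y-q)$ and
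$$\mathbb E_t\|g\|^2\le\frac{\alpha^2n}{p}\left(1+\frac{c}{\min\{n-c,m\}}\right).$$
In Cases A and B, $n-c=r$, so the right side is $\alpha^2n^2/(pr)$. In Case C, $n=k$ and $n-c\ge m=c$, so it is $4k$. $\blacksquare$

## C Proof of Lemma 4

In Case C we have $f=0$, so $r=m-f$ in both cases. The values $b_i$ of the $r$ non-leaders in $\hat Y$ are $\theta_1\ge\dots\ge\theta_r$. Since $\sum_{i\in\hat Y}b_i=0$ and Case A does not apply,
$$\frac f4\le\sum_{j=1}^r\theta_j<\frac{\sqrt m}4\sum_{j=1}^r\frac1{\sqrt j}\le\frac{\sqrt{mr}}2.$$
Thus $f^2<4mr$. If $r\le m/6$, then $f^2\ge25m^2/36>4mr$, a contradiction. Finally, $y\notin\hat Y$ implies $b_y\ge\theta_1\ge f/(4r)$. $\blacksquare$

## D Proof of Lemma 5

If $y\notin P_r$, both sides of both claims vanish by Lemma 3. Assume $y\in P_r$, and note that $\epsilon\le3/16$.

**Case A.** Write $\theta=\theta_r$. Then $b_y\ge\theta>0$ and $m/r\le16\theta^2$. By Lemma 3,
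$$\frac\eta2\mathbb E_t\|g\|^2\le\frac{\alpha^2m}{64r}\le\frac{\alpha^2\theta^2}4=\Big(\frac\theta{2+\theta}\Big)^2\le\frac\theta{2+\theta}.$$
Also $\alpha(1+b_y)\ge1+\theta/(2+\theta)$. Hence $G\ge1$, which gives both claims.

**Cases B and C.** Here $\alpha=1$. The term $\frac\eta2\mathbb E_t\|g\|^2$ is at most $\eta k^2/r$ in Case B and at most $2k\eta$ in Case C. Both quantities are at most $\epsilon$, the former by Lemma 4.

Suppose first that $y\in\hat Y$. The pool contains no leader, so $b_y\ge-1/4$ and $G\ge3/4-3/16>1/2$. A miss requires a probe, so it has probability at most $1/2$. Both claims follow.

Now suppose $y\notin\hat Y$. Then $b_y\ge0$ and $G\ge1-\epsilon$, which is the first claim. For the second, note that
$$\mathbb P_t(y\notin\tilde Y)=1-\frac{r}{2|P_r|}\le1-\frac r{2k}.$$
In Case C, $r=m$ and $G\ge1-2k\eta\ge1-m/(16k)$, which suffices. In Case B, Lemma 4 gives $G\ge1+(f/4-\eta k^2)/r$. It remains to check that
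$$\eta k^2\le\frac f4+\frac{r^2}{2k}.\tag{2}$$

- If $f\ge m/8$, then $\eta k^2\le m/32\le f/4$.
- If $f=0$, then $r=m>k/2$, so $r^2/(2k)>m/4\ge\eta k^2$.
- If $1\le f<m/8$, then $r^2\ge m^2/2$. The right side of (2) is at least $(k+m^2)/(4k)$, which is at least $\eta k^2$ by the additional hypothesis. $\blacksquare$

## E Proof of Theorem 6

Let $\Phi_t=\|W^t-W^*\|_F^2/(2\eta)$, so that $\Phi_1=D/(4\eta)$. In round $t$, put $u=W^*\mathbf x^t$ and $L_t=L_{avg}(W^*,(\mathbf x^t,y^t))$. Expanding the square and using $\|\mathbf x^t\|\le1$,
$$\mathbb E_t[\Phi_t-\Phi_{t+1}]\ge\langle\mathbb E_t[g],u-s\rangle-\frac\eta2\mathbb E_t\|g\|^2.$$

The number $\langle q,u\rangle$ is a mean of $m$ entries of $u$, so it is at most $\mu(u)$. Also $\langle q,s\rangle=\mu(s)$. Therefore
$$\langle e_y-q,u-s\rangle\ge u_y-\mu(u)+b_y\ge1+b_y-L_t.$$
If $y\in P_r$, then Lemma 3, $0<\alpha\le1$ and $L_t\ge0$ give
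$$\mathbb E_t[\Phi_t-\Phi_{t+1}]\ge G_t-L_t.$$
The same holds if $y\notin P_r$, because then $g=0$ and $G_t=0$. Summing over $t$,
$$\mathbb E\sum_{t=1}^TG_t\le\mathbb E[R_T]+\frac D{4\eta}.\tag{3}$$

For (a), we have $\frac1m+\frac mk\le\frac1m+\frac m{m+1}\le\frac76$. Hence
$$\eta=\frac m{40k^2}\Big(\frac1m+\frac mk\Big)\le\frac m{32k^2}.$$
Both hypotheses of Lemma 5 hold, and its second claim turns (3) into (a).

For (b), $\epsilon\le3/16$ gives $\eta\le m/(32k^2)$. The first claim of Lemma 5 turns (3) into (b). $\blacksquare$

## F Proofs of Corollaries 8 and 9

If $W^*$ separates the examples, then $u_y-\mu(u)\ge(m-1)/m\ge1/2$ in every round. Thus $2W^*$ has zero loss and complexity $4D$. Theorem 6(b) with $\epsilon=3/16$ gives the bound $\frac{16}{13}\cdot32k^2D/m\le40k^2D/m$.

For Corollary 9, the bound in Theorem 6(b) is at most $R+2\epsilon R+2V/\epsilon$. Now use $\epsilon\le\sqrt{V/R}$ and $1/\epsilon\le16/3+\sqrt{R/V}$. $\blacksquare$

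## G Proof of Theorem 10

We give one construction for each term. Each has $N$ phases and uses instances in $\mathbb R^{N+1}$, with orthonormal basis $\mathbf a_0,\dots,\mathbf a_N$. Hidden values, drawn independently for each phase, determine $W^*$. We bound the excess $\tilde M-R_T$ on average over these values, so some fixed choice attains the bound. Each phase is analyzed conditionally on the earlier phases.

### G.1 The term $k^2/m^2$

We use the label-guessing game of Daniely and Helbertal (2013), with a comparator of small norm. Put
$$H=\lfloor k/(2m)\rfloor,\qquad\delta=8/H\le1,\qquad N=\lfloor D/(4\delta^2)\rfloor,\qquad T=NH.$$
In phase $\phi$, draw a uniform label $y_\phi$. Repeat $(\mathbf a_\phi,y_\phi)$ until the first hit, or for $H$ rounds if there is none. After the last phase, fill the remaining rounds with $(\mathbf a_0,k)$.

Set $W^*\mathbf a_0=2e_k$ and $W^*\mathbf a_\phi=\delta e_{y_\phi}$. Then $\|W^*\|_F^2=4+N\delta^2\le D/2$. The loss of $W^*$ is zero in the filler rounds. In all other rounds it is $1-\delta(1-1/m)\le1-\delta/2$.

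Fix the learner's random bits. Along $H$ consecutive misses it would list at most $k/2$ labels. So a phase has expected length at least $H/2$. It contains at most one hit, so its expected excess is at least $\delta H/4-1=1$. The total is at least
$$N\ge DH^2/512=\Omega(Dk^2/m^2).$$

If $m<640$, then $mk^2/(k+m^2)\le mk\le640k^2/m^2$, and the theorem follows. Assume from now on that $m\ge640$.

### G.2 The term $mk^2/(k+m^2)$

**Parameters.** Let $j=\lfloor m/64\rfloor$. Choose disjoint blocks $B_1,\dots,B_j\subseteq[k-1]$, each of size $\ell=\lfloor(k-1)/j\rfloor$. Their union has size $K=j\ell\ge k/2\ge2m$. Put
$$\delta=320\Big(\frac1m+\frac mk\Big)\le1,\qquad\Lambda=\frac{Kj^2}{8m},\qquad N=\Big\lfloor\frac D{8\delta^2j}\Big\rfloor\ge\frac D{16\delta^2j}.$$
Choose an integer $H$ so large that $p=\Lambda/H$ satisfies $p\le1/2$ and $\Lambda pm\le2$. Let $T=NH$.

**Environment.** Phase $\phi$ has $H$ rounds, all with instance $(\mathbf a_0+\mathbf a_\phi)/\sqrt2$. Each block $B_\beta$ independently gets a hidden value $\xi_\beta$. This value is $\bot$ with probability $1/2$, and otherwise is uniform in $B_\beta$.

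View the learner as a rule that assigns a distribution over sets to each observed history. Call a label *light* in a round if this distribution includes it with probability at most $16m/k$. Lightness depends only on the observed history. The inclusion probabilities sum to $m$, so at most $k/16\le K/8$ labels are not light.

In each round, the true label is $k$ with probability $1-p$. Otherwise the round is *special*, and a block $B_\beta$ is drawn uniformly. If $\xi_\beta$ is a light label, the environment outputs it with probability $1/2$. In every remaining case it outputs a uniform label of $B_\beta$.

**Comparator.** Let $X_\phi$ be the set of hidden labels in phase $\phi$. Set $W^*\mathbf a_0=2\sqrt2\,e_k$ and $W^*\mathbf a_\phi=\sqrt2\,\delta\mathbf 1_{X_\phi}$. Then $\|W^*\|_F^2\le8+2N\delta^2j\le D/2$.

The scores in phase $\phi$ are $u=2e_k+\delta\mathbf 1_{X_\phi}$, and $\mu(u)\le2/m+\delta/64<1$. The loss is zero when $y=k$. In a special round it is $1+\mu(u)-\delta\,\mathbb I\{y\in X_\phi\}$.

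**Excess in one phase.** Let $\omega$ be the expected number of rounds in which the learner omits label $k$. Put
$$\psi=\frac1{Hj}\sum_{t,\beta}\mathbb P(\xi_\beta\text{ is a light label in round }t).$$
In a special round, the hit probability is at most $m/K+8m/k\le10m/k$. The expected number of special rounds is $\Lambda$, and in expectation at least $\Lambda\psi/2$ of them have $y\in X_\phi$. Since $10m/k+2/m\le\delta/32$, the expected excess in the phase is at least
$$\frac\omega2+\Lambda\delta\Big(\frac\psi2-\frac3{64}\Big).\tag{4}$$

**Bounding $\psi$.** We use a change of measure in the manner of Auer et al. (2002). For $i\in B_\beta\cup\{\bot\}$, let $\mathbb P_{\beta,i}$ be the joint law, given $\xi_\beta=i$, of the other hidden values and of the sets and feedback in the phase. Since $\mathbb P(\xi_\beta=\bot)=1/2$, every nonnegative function $Z$ of these variables satisfies
$$\mathbb E_{\beta,\bot}[Z]\le2\,\mathbb E[Z].\tag{5}$$
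Define
$$\mathcal I=\frac1K\sum_\beta\sum_{i\in B_\beta}\mathrm{KL}(\mathbb P_{\beta,\bot}\,\|\,\mathbb P_{\beta,i}).$$
By (5), in each round $\sum_\beta\sum_{i\in B_\beta}\mathbb P_{\beta,\bot}(i\text{ is not light})\le K/4$. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}\le1/4+\mathrm{KL}/2$. Hence
$$\psi=\frac1{2HK}\sum_{t,\beta}\sum_{i\in B_\beta}\mathbb P_{\beta,i}(i\text{ is light in round }t)\ge\frac12\Big(\frac34-\frac14-\frac{\mathcal I}2\Big)=\frac{1-\mathcal I}4.\tag{6}$$

To bound $\mathcal I$, condition on the other hidden values and the observed history. The next set $S$ has the same law under $\mathbb P_{\beta,\bot}$ and $\mathbb P_{\beta,i}$. Given $S$, let $h_\bot$ and $h_i$ be the two hit probabilities. Then
$$h_i-h_\bot=\frac p{2j}\,\mathbb I\{i\text{ is light}\}\Big(\mathbb I\{i\in S\}-\frac{|S\cap B_\beta|}\ell\Big),$$
and so
$$\sum_{i\in B_\beta}(h_i-h_\bot)^2\le\frac{p^2|S\cap B_\beta|}{4j^2}.$$

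If $S\cap B_\beta=\emptyset$, the feedback laws coincide. Otherwise we use the Bernoulli bound
$$\mathrm{KL}(h_\bot\|h_i)\le\frac{(h_i-h_\bot)^2}{h_i(1-h_i)}.$$
Label $k$ has probability at least $1/2$, and each block label has probability at least $p/(2K)$. If $k\in S$, at least $K/2$ block labels lie outside $S$, so $h_i(1-h_i)\ge p/8$. If $k\notin S$, then $h_i(1-h_i)\ge p/(4K)$. The divergences of the round, summed over $i\in B_\beta$, are therefore at most
$$\frac p{j^2}\,|S\cap B_\beta|\,\big(2+K\,\mathbb I\{k\notin S\}\big).$$
Apply the chain rule, then (5), then $\sum_\beta|S\cap B_\beta|\le m$. This gives
$$\mathcal I\le\frac{2pm}{Kj^2}(2H+K\omega)\le\frac12+2pm\omega.$$

**Total excess.** By (6), $\psi\ge1/8-pm\omega/2$. Since $\Lambda pm\le2$ and $\delta\le1$, expression (4) is at least $\Lambda\delta/64$. Over all phases, the expected excess is at least
$$\frac{N\Lambda\delta}{64}\ge\frac{DKj}{8192\,m\delta}=\Omega\Big(\frac{Dk}\delta\Big)=\Omega\Big(\frac{Dmk^2}{k+m^2}\Big).\qquad\blacksquare$$

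## H Proof of Theorem 12

The encoding of hyperedges adapts that of Daniely and Vardi (2021). Beygelzimer et al. (2019) previously connected this bandit problem to intersections of halfspaces. The balance between rare examples and costly tests resembles apple tasting (Helmbold et al., 2000).

Suppose such a learner exists. By imposing a clock, we may assume that it makes its predictions in polynomial time on every input. Choose an integer $a>c/\epsilon$ and put
$$T=n^{2a},\qquad p=T^{-1/2},\qquad\tau=\lceil\sqrt T/10\rceil.$$
Take $\kappa$ and $Q$ from Assumption 11 with $\sigma=2a+1$. The predicate $Q$ is necessarily nonconstant.

**A separable problem.** The labels are the patterns $w\in Q^{-1}(1)$ and a default label $\star$. Thus $k\le2^\kappa+1$ is constant. Encode $E=(i_1,\dots,i_\kappa)$ as
$$\mathbf x_E=\tfrac1\kappa(e_{i_1},\dots,e_{i_\kappa})\in\mathbb R^{\kappa n},$$
which has norm at most 1. Given a secret $z$, its label is $z_E$ if $Q(z_E)=1$, and $\star$ otherwise.

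Let row $\star$ of $W^*$ be zero. In row $w$, let coordinate $i$ of block $l$ be $1$ if $z_i=w_l$, and $1-2\kappa$ otherwise. Then
$$(W^*\mathbf x_E)_w=1-2\,|\{l:z_{i_l}\ne w_l\}|.$$
A matching pattern scores $1$, the default label scores $0$, and every other pattern scores at most $-1$. So $W^*$ separates all these examples, with $d=\kappa n$ and $D=8\kappa^32^\kappa n$. On every fixed sequence of $T$ such examples, the learner has
$$\mathbb E[\tilde M]=\mathcal O(n^{2c-2a\epsilon})\sqrt T=o(\tau).\tag{7}$$

**The distinguisher.** The input consists of $nT$ hyperedges with their bits. If either bit value occurs fewer than $T$ times, output "pseudorandom". Otherwise draw independent Bernoulli$(p)$ variables $\zeta_1,\dots,\zeta_T$. In round $t$, show the learner the next unused hyperedge whose bit is $\zeta_t$, and respond as follows.

- If it predicts $\star$, report a hit when $\zeta_t=0$ and a miss when $\zeta_t=1$.
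- If it predicts another label and $\zeta_t=0$, report a miss.
- If it predicts another label and $\zeta_t=1$, *abort* and output "pseudorandom".

As soon as $\tau$ misses have been reported, stop and output "random". If the $T$ rounds end without this happening, output "pseudorandom". The procedure takes time polynomial in $n$.

**Pseudorandom input.** Condition on $z$, the hyperedges and $\zeta$. If the simulation starts, these determine a separable sequence in advance, and all reported feedback is correct for that sequence. By (7) and Markov's inequality, the output is "random" with probability $o(1)$.

**Random input.** The simulation starts with probability $1-o(1)$. Condition on input bits for which it does. The presented hyperedges are then i.i.d. uniform and independent of $\zeta$. Hence $\zeta_t$ is independent of the earlier rounds and of the prediction in round $t$.

Each prediction other than $\star$ therefore causes an abort with conditional probability $p$, and otherwise causes a miss. At most $\tau$ such predictions are made. So the probability of an abort is at most $p\tau=1/10+o(1)$.

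If the rounds end with no abort and fewer than $\tau$ misses, then $\sum_t\zeta_t<\tau$, because every round with $\zeta_t=1$ was a miss. This sum has mean $\sqrt T$ and variance at most $\sqrt T$. By Chebyshev's inequality, the event has probability $o(1)$.

The output is thus "random" with probability at least $9/10-o(1)$. The advantage exceeds $1/3$ for all large $n$, contradicting Assumption 11. $\blacksquare$
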